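\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the Trinh--Ahn theorem on finite-time bearing-only formation maneuver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of a theorem of Trinh and Ahn on acyclic leader-follower formations whose leaders share a velocity with a known bound. The theorem states that, if collisions and collinear configurations do not occur, a bearing-only control law brings each follower to its target within an explicit time, using bounded inputs. The proof absorbs both state-dependent gains of the law into one rescaling of the projection matrices. A single scalar estimate then gives the original settling time, without any stability theorem. The same estimate proves convergence of their second, communication-based law under a stronger gain condition, and an example shows that the original condition for that law is insufficient.
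\end{abstract}

\begin{IEEEkeywords}
formation tracking, bearing-only control, finite-time convergence, directed acyclic graph
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
Teams of mobile robots are often required to travel in a prescribed shape while each member observes only a few others. Formation control studies feedback laws for this task, and its methods are commonly classified by what the agents are able to measure \cite{Oh2015}.

Bearing-only methods use just the directions to the neighbors. They can stabilize stationary formations over undirected graphs \cite{Zhao2016} and over leader-first follower graphs \cite{Trinh2019}, and they can track leaders of constant velocity \cite{Zhao2019}. For an unknown time-varying velocity, the authors of \cite{Vu2020} combined a fractional power with a signum term in a distance-based law. Trinh and Ahn \cite{TrinhAhn} gave a bearing-only law of this type, with two gains computed from the measured bearings. Their main result, \cite[Thm.~1]{TrinhAhn}, asserts finite-time convergence over acyclic graphs in the absence of collisions and collinearity.\footnote{Statement numbers and comments on the proofs in \cite{TrinhAhn} refer to its arXiv version.} Later works consider double integrators \cite{Vu2021}, adaptive gains \cite{Nguyen2023}, Euler--Lagrange agents \cite{Song2026}, and persistently exciting bearings \cite{Bouazza2026}. These concern other control laws, and we know of no other proof of that theorem. The proof in \cite{TrinhAhn} uses nonsmooth Lyapunov calculus \cite{Shevitz1994}, a separate chain of inequalities for each of the two control terms, a power-sum lemma \cite{Wang2010}, and a finite-time stability theorem \cite{Bhat2000}. It treats the first follower separately and carries an input bound through an induction.

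This work proves the same theorem, with the same settling time, by a shorter route. The starting observation is that the two gains are exactly the factors produced by dividing every projection matrix of a follower by one number. After this rescaling, the law has one nonlinearity and no gains, and the squares of its matrices sum to at least the identity. One scalar estimate then shows that a follower whose neighbors have settled closes in on its target at a rate independent of the current bearings. This estimate replaces both chains of inequalities, one of which contains an invalid step. None of the three external results is needed, the first follower is not a special case, and the input bound is read off after convergence. The position error, the projection identity \eqref{eq:identity}, and the induction along the graph are retained from \cite{TrinhAhn}; such an induction also appears in \cite{Trinh2019,Vu2020}.

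Section~\ref{sec:prelim} fixes the notation and the hypotheses. Section~\ref{sec:main} proves the theorem, and the whole proof consists of \eqref{eq:Q}--\eqref{eq:normal}, Lemma~\ref{lem:main}, and the argument following Theorem~\ref{thm:main}. Section~\ref{sec:target} applies the lemma to the second law of \cite{TrinhAhn}. Two examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:concl} closes the letter.

\section{Preliminaries and problem statement}
\label{sec:prelim}
\subsection{Preliminaries}
\subsubsection{Notations}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For a symmetric matrix $\m{A}$, $\lambda_1(\m{A})$ is the least eigenvalue, and $\m{A}\succeq\m{I}_d$ means $\lambda_1(\m{A})\ge1$. For a unit vector $\m{g}\in\mb{R}^d$, the matrix $\m{P}_{\m{g}}=\m{I}_d-\m{g}\m{g}^\top$ is symmetric and satisfies $\m{P}_{\m{g}}^2=\m{P}_{\m{g}}$ and $\m{P}_{\m{g}}\m{g}=\m{0}$.

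Fix $\alpha\in(0,1)$ and $\beta>0$, and write $\sig(y)^\alpha=|y|^\alpha\sign(y)$. The set-valued signum is $\Sign(y)=\{\sign(y)\}$ for $y\neq0$ and $\Sign(0)=[-1,1]$. Put
\[
h(s)=\beta+s^\alpha\quad(s\ge0),\qquad \Phi(y)=\sig(y)^\alpha+\beta\Sign(y)=h(|y|)\Sign(y).
\]
The maps $\sig$, $\sign$, $\Sign$, and $\Phi$ act on vectors entry by entry.

\subsubsection{Graphs and bearings}
Agents $1,\ldots,n$ have positions $\m{p}_i\in\mb{R}^d$, $d\ge2$, and aligned coordinate frames. Agent $i$ observes a set $\mc{N}_i$ of neighbors, and the pairs $(i,j)$ with $j\in\mc{N}_i$ form the edge set $\mc{E}$. The bearing of an edge is $\m{g}_{ij}=(\m{p}_j-\m{p}_i)/\|\m{p}_j-\m{p}_i\|$, and its desired value is a constant unit vector $\m{g}_{ij}^*$.

Call a configuration \emph{admissible} if the agents occupy distinct points and no line contains a follower together with all of its neighbors. In such a configuration, the matrix $\m{M}_i=\sum_{j\in\mc{N}_i}\m{P}_{\m{g}_{ij}}$ of each follower is positive definite. Indeed, for $\m{x}\ne\m{0}$, the sum $\m{x}^\top\m{M}_i\m{x}=\sum_j\|\m{P}_{\m{g}_{ij}}\m{x}\|^2$ vanishes only if every $\m{g}_{ij}$ is parallel to $\m{x}$.

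\subsection{Problem statement}
Agents $1,\ldots,l$, with $l\ge3$, are the leaders. Each follower $i>l$ obeys $\dot{\m{p}}_i=\m{u}_i$. The hypotheses of \cite{TrinhAhn} are the following.

\begin{Assumption}\label{as:1}
The leaders do not lie on a line and share a continuous velocity $\m{v}^*(t)$ with $\|\m{v}^*(t)\|<\beta$ for all $t\ge0$. Agents never collide.
\end{Assumption}

\begin{Assumption}\label{as:2}
Leaders have no neighbors. Each follower $i$ has at least three neighbors, all in $\{1,\ldots,i-1\}$. It knows $\beta$ but not $\m{v}^*$.
\end{Assumption}

\begin{Assumption}\label{as:3}
Some configuration $\m{p}^*(0)$, in which the leaders have their initial positions, realizes all desired bearings. No follower has all of its desired bearings parallel.
\end{Assumption}

Agreement of the target with the leaders is implicit in \cite{TrinhAhn}, and without it the desired bearings could never be attained. The moving target is
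\[
\m{p}_i^*(t)=\m{p}_i^*(0)+\int_0^t\m{v}^*(\tau)\,d\tau .
\]
Thus $\m{p}_i=\m{p}_i^*$ for the leaders, and $\m{p}_j^*-\m{p}_i^*=d_{ij}^*\m{g}_{ij}^*$ on each edge, with constant lengths $d_{ij}^*>0$. The matrix $\m{M}_i^*=\sum_{j\in\mc{N}_i}\m{P}_{\m{g}_{ij}^*}$ is positive definite and $\m{M}_i^*\m{p}_i^*=\sum_{j\in\mc{N}_i}\m{P}_{\m{g}_{ij}^*}\m{p}_j^*$, so this is the target that \cite{TrinhAhn} defines recursively.

\begin{Problem}
Under Assumptions~\ref{as:1}--\ref{as:3}, and for motions that remain admissible, show that the law \eqref{eq:law} below yields $\m{p}=\m{p}^*$ after an explicit finite time, with bounded inputs.
\end{Problem}

\section{Finite-time maneuver under the bearing-only law}
\label{sec:main}
\subsection{The control law in normalized form}
The law of \cite{TrinhAhn} is
\begin{equation}\label{eq:law}
\m{u}_i=-k_{i1}\sum_{j\in\mc{N}_i}\m{P}_{\m{g}_{ij}}\sig(\m{P}_{\m{g}_{ij}}\m{g}_{ij}^*)^\alpha
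-k_{i2}\beta\sum_{j\in\mc{N}_i}\m{P}_{\m{g}_{ij}}\sign(\m{P}_{\m{g}_{ij}}\m{g}_{ij}^*),
\end{equation}
with $k_{i1}=\lambda_1(\m{M}_i)^{-(1+\alpha)/2}$ and $k_{i2}=\lambda_1(\m{M}_i)^{-1/2}$. Multiplying every projection matrix by $c>0$ multiplies the first sum by $c^{1+\alpha}$ and the second by $c$. For $c=\lambda_1(\m{M}_i)^{-1/2}$, these factors are the two gains. Hence, with
\begin{equation}\label{eq:Q}
\m{Q}_{ij}=\frac{\m{P}_{\m{g}_{ij}}}{\sqrt{\lambda_1(\m{M}_i)}},\qquad
\sum_{j\in\mc{N}_i}\m{Q}_{ij}^2=\frac{\m{M}_i}{\lambda_1(\m{M}_i)}\succeq\m{I}_d,
\end{equation}
the closed loop becomes
\begin{equation}\label{eq:normal}
\dot{\m{p}}_i=\m{u}_i\in-\sum_{j\in\mc{N}_i}\m{Q}_{ij}\,\Phi(\m{Q}_{ij}\m{g}_{ij}^*).
\end{equation}

A \emph{solution} is a locally absolutely continuous motion whose followers satisfy \eqref{eq:normal} at almost every time. This includes the Filippov solutions \cite{Filippov1988} considered in \cite{TrinhAhn}, because on admissible configurations the right side of \eqref{eq:normal} is upper semicontinuous, has compact convex values, and contains the value \eqref{eq:law}.

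\subsection{Convergence analysis}
\subsubsection{A single error equation}
All the analysis is contained in the next lemma.

\begin{Lemma}\label{lem:main}
Let $D>0$, and let $\m{e}:[t_0,\infty)\to\mb{R}^d$ be locally absolutely continuous. Suppose that, at almost every time,
\begin{equation}\label{eq:error}
\dot{\m{e}}\in-\m{v}-\sum_j\m{Q}_j\,\Phi(\m{Q}_j\m{e}/a_j),
\end{equation}
where $\|\m{v}\|\le\beta$, $0<a_j\le D$, and the finitely many symmetric matrices $\m{Q}_j$ satisfy $\sum_j\m{Q}_j^2\succeq\m{I}_d$. The data $\m{v}$, $a_j$, $\m{Q}_j$ may vary with time. Then
\[
\m{e}(t)=\m{0}\quad\text{for all}\quad t\ge t_0+\frac{D^\alpha\|\m{e}(t_0)\|^{1-\alpha}}{1-\alpha}.
\]
\end{Lemma}

\begin{IEEEproof}
Put $r=\|\m{e}\|$ and $\rho=r/D$. Consider a time at which \eqref{eq:error} holds and $r>0$. Let $s_1,s_2,\ldots$ be the absolute values of the entries of all the vectors $\m{Q}_j\m{e}/r$, so that $\sum_ks_k^2\ge1$. Take the inner product of \eqref{eq:error} with $\m{e}/r$. Since $\m{Q}_j$ is symmetric, $a_j\le D$, and $h$ is increasing,
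\[
\dot r\le\beta-\sum_k s_k\,h(\rho s_k).
\]
The sum is at least $h(\rho)$. Indeed, if some $s_k\ge1$, that term alone suffices. Otherwise $h(\rho s_k)\ge s_kh(\rho)$ for every $k$, and the sum is at least $h(\rho)\sum_ks_k^2$. Therefore
\begin{equation}\label{eq:rate}
\dot r\le\beta-h(\rho)=-(r/D)^\alpha .
\end{equation}
The derivative $2\m{e}^\top\dot{\m{e}}$ of $r^2$ vanishes where $r=0$, so it is nonpositive almost everywhere and $r$ is nonincreasing. If $r(t)>0$, then $r\ge r(t)$ on $[t_0,t]$, and integrating \eqref{eq:rate} gives
\[
0<r(t)^{1-\alpha}\le r(t_0)^{1-\alpha}-(1-\alpha)(t-t_0)/D^\alpha .
\]
Hence $t$ is smaller than the stated bound.
\end{IEEEproof}

\subsubsection{The whole formation}
For a follower $i$, let $V_i=\frac12\|\m{p}_i-\m{p}_i^*\|^2$, $D_i=\max_{j\in\mc{N}_i}d_{ij}^*$, and $\eta_i=2^{(1+\alpha)/2}/D_i^\alpha$. The last constant is the one written $\eta$ in \cite{TrinhAhn}.

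\begin{Theorem}[{\cite[Thm.~1]{TrinhAhn}}]\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Consider a solution under the law \eqref{eq:law} along which, for all $t\ge0$, no follower is collinear with all of its neighbors. Define $T_l=0$ and
\begin{equation}\label{eq:T}
T_i=T_{i-1}+\frac{2V_i(T_{i-1})^{\frac{1-\alpha}{2}}}{\eta_i(1-\alpha)}
=T_{i-1}+\frac{D_i^\alpha\|\m{p}_i(T_{i-1})-\m{p}_i^*(T_{i-1})\|^{1-\alpha}}{1-\alpha}
\end{equation}
for $i=l+1,\ldots,n$. Then every follower satisfies $\m{p}_i(t)=\m{p}_i^*(t)$ for all $t\ge T_i$, and $\m{u}_i$ is bounded on $[0,\infty)$.
\end{Theorem}

\begin{IEEEproof}
Suppose that agents $1,\ldots,i-1$ are at their targets for $t\ge T_{i-1}$, as is the case for $i=l+1$. Put $\m{e}=\m{p}_i-\m{p}_i^*$. For such $t$ and $j\in\mc{N}_i$, one has $d_{ij}^*\m{g}_{ij}^*=\m{p}_j-\m{p}_i^*=(\m{p}_j-\m{p}_i)+\m{e}$. As $\m{Q}_{ij}(\m{p}_j-\m{p}_i)=\m{0}$,
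\begin{equation}\label{eq:identity}
\m{Q}_{ij}\m{g}_{ij}^*=\m{Q}_{ij}\m{e}/d_{ij}^* .
\end{equation}
By \eqref{eq:Q} and \eqref{eq:normal}, Lemma~\ref{lem:main} applies with $t_0=T_{i-1}$, $\m{v}=\m{v}^*$, $a_j=d_{ij}^*$, and $D=D_i$. It gives $\m{e}=\m{0}$ for $t\ge T_i$, which completes the induction.

The function $t\mapsto\lambda_1(\m{M}_i)^{-1/2}=\|\m{Q}_{ij}\|$ is continuous, and it is constant for $t\ge T_n$ because $\m{M}_i=\m{M}_i^*$ there. It thus has a finite maximum $c_i$, and \eqref{eq:normal} gives $\|\m{u}_i\|\le|\mc{N}_i|\sqrt d\,c_i\,h(c_i)$.
\end{IEEEproof}

\begin{Remark}
The two-case step in Lemma~\ref{lem:main} adapts the textbook comparison of the $q$-norms of a vector. For a signum term with constant projection matrices, the device of collecting all projected errors into one list appears in \cite[Remark~4]{TrinhAhn} and \cite[Lemma~1]{Nguyen2023}. The final integration is also standard; see \cite{Bhat2000} and \cite[Thm.~2]{Vu2020}. What is added here is the form \eqref{eq:normal}, which lets one estimate handle both control terms and both state-dependent gains.
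\end{Remark}

\begin{Remark}
The proof does not require the target to move by translation. Let $\m{p}^*(t)$ be any locally absolutely continuous motion that realizes the desired bearings and agrees with the leaders. Suppose that each follower has $\|\dot{\m{p}}_i^*\|\le\beta$ almost everywhere and $D_i:=\sup_t\max_{j\in\mc{N}_i}d_{ij}^*(t)<\infty$. Taking $\m{v}=\dot{\m{p}}_i^*$ in the proof gives the conclusions of Theorem~\ref{thm:main} for every solution that is admissible at all times. Under these conditions, tracking stays exact while the formation is being rescaled.
\end{Remark}

\begin{Remark}
As in \cite{TrinhAhn}, Theorem~\ref{thm:main} concerns motions that are admissible for all $t\ge0$. Although the gains grow when a follower moves far from its neighbors, a solution that keeps away from collisions and collinearity cannot escape to infinity in finite time. Precisely, take the leaders and the graph as above, and a solution on $[0,\tau)$ with $\tau<\infty$. Suppose that, for some $\delta>0$, the agents stay at least $\delta$ apart and no line ever passes within $\delta$ of a follower and all of its neighbors. Then the inputs are bounded and $\m{p}(t)$ has an admissible limit as $t\to\tau$. This fact is not used in the proof above.
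\end{Remark}

\begin{IEEEproof}
The leaders are bounded on $[0,\tau)$. Suppose $\|\m{p}_j\|\le B$ for all $j<i$, and put $c=(B+\|\m{p}_i\|)/\delta$. For each unit vector $\m{x}$, some neighbor $j$ is at distance at least $\delta$ from the line $\m{p}_i+\mb{R}\m{x}$, so
\[
\m{x}^\top\m{M}_i\m{x}\ge1-(\m{x}^\top\m{g}_{ij})^2\ge\delta^2/\|\m{p}_j-\m{p}_i\|^2\ge c^{-2}.
\]
Hence $\|\m{Q}_{ij}\|\le c$ for all $j\in\mc{N}_i$. Since $\m{Q}_{ij}\m{p}_i=\m{Q}_{ij}\m{p}_j$, \eqref{eq:normal} gives $\m{p}_i^\top\dot{\m{p}}_i\le|\mc{N}_i|\sqrt d\,Bc\,h(c)\le C(1+\|\m{p}_i\|^2)$ for a constant $C$. By Gronwall's inequality $\m{p}_i$ is bounded, and then so are $c$ and $\m{u}_i$. By induction, $\m{p}$ is Lipschitz on $[0,\tau)$. Its limit at $\tau$ exists and is admissible because of the margin $\delta$.
\end{IEEEproof}

\section{Finite-time maneuver under the localization-based law}
\label{sec:target}
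\subsection{The control law}
In the second scheme of \cite{TrinhAhn}, follower $i$ keeps an estimate $\hat{\m{p}}_i$ of its target and receives the estimates of its neighbors. The leaders send $\hat{\m{p}}_j=\m{p}_j$, and
\begin{align}
\dot{\hat{\m{p}}}_i&=\sum_{j\in\mc{N}_i}\m{P}_{\m{g}_{ij}^*}\Big(\sig\big(\m{P}_{\m{g}_{ij}^*}(\hat{\m{p}}_j-\hat{\m{p}}_i)\big)^\alpha
+\gamma_i\sign\big(\m{P}_{\m{g}_{ij}^*}(\hat{\m{p}}_j-\hat{\m{p}}_i)\big)\Big),\label{eq:est}\\
\dot{\m{p}}_i&=-\sig(\m{p}_i-\hat{\m{p}}_i)^\alpha-\beta\sign(\m{p}_i-\hat{\m{p}}_i).\label{eq:track}
\end{align}
Solutions are again defined with $\Sign$ in place of $\sign$. They extend to all $t\ge0$, since the right sides grow at most linearly. In \cite[Thm.~2]{TrinhAhn}, convergence is asserted for $\gamma_i\ge\beta/\|\m{M}_i^*\|$. Section~\ref{sec:ex2} shows that this condition is too weak, so a stronger one is imposed below.

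\subsection{Convergence analysis}
\begin{Theorem}\label{thm:est}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $\gamma_i\ge\beta/\sqrt{\lambda_1(\m{M}_i^*)}$ for every follower. Then every solution of \eqref{eq:est}--\eqref{eq:track} satisfies $\m{p}_i=\hat{\m{p}}_i=\m{p}_i^*$ for all $i$ after a finite time.
\end{Theorem}

\begin{IEEEproof}
Suppose that $\hat{\m{p}}_j=\m{p}_j^*$ for all $j<i$ from some time on, and put $\m{e}=\hat{\m{p}}_i-\m{p}_i^*$. From that time, $\m{P}_{\m{g}_{ij}^*}(\hat{\m{p}}_j-\hat{\m{p}}_i)=-\m{P}_{\m{g}_{ij}^*}\m{e}$. With $c=\gamma_i/\beta$, equation \eqref{eq:est} becomes \eqref{eq:error} for $\m{v}=\m{v}^*$, $\m{Q}_j=c\m{P}_{\m{g}_{ij}^*}$, and $a_j=D=c^{1+1/\alpha}$. The gain condition says that $\sum_j\m{Q}_j^2=c^2\m{M}_i^*\succeq\m{I}_d$. By Lemma~\ref{lem:main} and induction, all estimates are exact after a finite time. Thereafter, \eqref{eq:track} is \eqref{eq:error} for $\m{e}=\m{p}_i-\m{p}_i^*$, with the single matrix $\m{Q}_1=\m{I}_d$ and $a_1=D=1$. A further application of the lemma finishes the proof.
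\end{IEEEproof}

\section{Examples}
\label{sec:examples}
Both examples are planar, with three leaders and one follower.

\subsection{Example 1: The bearing-only law}
To estimate the signum term, the proof of \cite[Lemma~1]{TrinhAhn} uses $\|\m{M}_i\m{e}\|\ge\lambda_1(\m{M}_i)^{1/2}\|\m{e}\|$ for $\m{e}=\m{p}_i-\m{p}_i^*$. This can fail when $\lambda_1(\m{M}_i)<1$. Place the leaders at $[1,0]^\top$, $[2,1]^\top$, $[2,-1]^\top$, the follower at the origin, and its target at $[-1,0]^\top$. Then $\m{M}_4=\diag(2/5,13/5)$ and $\m{e}=[1,0]^\top$, so $\|\m{M}_4\m{e}\|=2/5<\sqrt{2/5}$.

The loss arises from adding the projected errors, which partly cancel. Lemma~\ref{lem:main} never adds them. Here its numbers $s_k^2$ are $0,0,\frac1{10},\frac25,\frac1{10},\frac25$, which sum to $1$ as required.

\subsection{Example 2: The localization-based law}
\label{sec:ex2}
Place the leaders at $\m{p}_4^*+[1,0]^\top$, $\m{p}_4^*-[1,0]^\top$, and $\m{p}_4^*+[0,1]^\top$, in this order. Then $\m{M}_4^*=\diag(1,2)$. Theorem~\ref{thm:est} requires $\gamma_4\ge\beta$, whereas \cite{TrinhAhn} allows $\gamma_4\ge\beta/2$.

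Given any $\gamma_4\in(0,\beta)$, choose $\varepsilon\in(0,1)$ with $\gamma_4+\varepsilon^\alpha<\beta$, and set
\[
\m{v}^*=[\gamma_4+\varepsilon^\alpha,\,0]^\top,\qquad
\m{p}_4(t)=\hat{\m{p}}_4(t)=\m{p}_4^*(t)-[\varepsilon,0]^\top .
\]
The three projected differences in \eqref{eq:est} are $\m{0}$, $\m{0}$, and $[\varepsilon,0]^\top$, so its right side equals $\m{v}^*$. Equation \eqref{eq:track} holds in Filippov's sense because $\m{v}^*\in[-\beta,\beta]^2$. This motion is therefore a solution satisfying Assumptions~\ref{as:1}--\ref{as:3}, and $\m{g}_{43}\neq\m{g}_{43}^*$ at all times. For this formation, the threshold in Theorem~\ref{thm:est} cannot be lowered.

\section{Conclusions}
\label{sec:concl}
The two gains of the Trinh--Ahn bearing-only law amount to one normalization of its projection matrices. Along admissible motions, this reduces their theorem, with its settling time, to the scalar inequality \eqref{eq:rate}. The same inequality covers the localization-based law once its gain condition is corrected. Absence of collisions and collinearity remains a hypothesis of the bearing-only result, and it would be useful to describe the initial configurations that guarantee it.

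\end{document}
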